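\documentclass[11pt]{article}

\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\proof}{\noindent {\bf Proof:}\ \ }
\newcommand{\qed}{\hfill$\Box$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}
\newtheorem{definition}{Definition}[section]
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\br}{\bar r}
\newcommand{\dist}{\mathrm{d}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}
\title{An Isoperimetric Approach to Pure-Action\\ Approachability in Additive Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fast rates in Blackwell's approachability usually concern expected rewards, and are lost when actions are sampled independently. We study deterministic play in additive games, where the reward is a vector chosen by Nature minus a vector that the agent chooses from a compact set $K$. The worst case is the problem of tracking an adaptively chosen sequence in the convex hull of $K$ by points of $K$. In finite dimension, we show that the cumulative error can be confined, up to one step, to a translate of any convex body whose perimeter, measured by the support function of $K$, is at most one eighth of its volume. For $N$ pure actions and an arbitrary norm, this determines the best constant in the $1/T$ rate within a factor $O(\log^3 N)$: it is the diameter of $K$ plus the error of offline approximation by sums of points of $K$. In Hilbert spaces the same holds at each finite horizon. For tracking arbitrary probability measures on $[0,1]^d$ by equally weighted points in the norm of $H^{-s}$, with $s>d/2$ and $s\ne d$, we obtain the optimal rate $T^{-\min\{1,s/d\}}$. The strategy is Regularized Follow the Leader, with a regularizer defined by a variational problem. We do not claim that it is computationally efficient.
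\end{abstract}

\section{Introduction}\label{sec:intro}

In Blackwell's approachability problem \cite{black}, an agent plays a repeated game with vector rewards against Nature, and tries to drive the average reward to a target set. Blackwell's strategy does so at rate $T^{-1/2}$. Following \cite{ABH}, Shimkin \cite{Shimkin} derived a class of such strategies by applying online convex optimization to the support function of the target. He also showed that bounded curvature of the target improves the rate to $(\log T)/T$. As he points out, the improvement concerns rewards that are averaged over the agent's mixed action. Sampling brings back an error of order $T^{-1/2}$, unless the actions are pure.

It is therefore natural to ask how fast a set can be approached in pure actions. In games such as matching pennies the agent has to randomize. In {\em additive} games, where the reward is the difference of two vectors chosen separately by the players, it does not. Here the question reduces to a tracking problem. At each stage the agent picks $z_t$ in a compact set $K$, Nature picks $y_t$ in the convex hull of $K$, and the agent wishes to keep $\sum_t(y_t-z_t)$ small.

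This problem appears in several literatures. For finite $K$ the error can be kept bounded; see \cite{Adler} on error diffusion, and \cite{MP} on approachability of polytopes in pure actions. In dimension $n$, the Shapley--Folkman lemma \cite{Starr} gives an error of order $n\diam(K)$; compare \cite{BG}. For the standard basis of $\ell_\infty^N$ one obtains the online chairman assignment problem, whose optimal error is of order $\log N$ \cite{chair}. When $K$ is the feature set of a kernel and Nature's action is constant, Blackwell's strategy is known as kernel herding \cite{CWS}. The usual condition for its $1/T$ rate fails for continuous kernels of infinite rank on compact domains \cite{BLO}, and the rate itself can fail \cite{Grun}. For results on particular kernels see \cite{BMMS,Denktas}. Randomized balancing and thinning \cite{ALS,DM} give strong guarantees when the input does not react to the chosen points. To our knowledge, the optimal error against an adaptive opponent has not been identified for general action sets and norms.

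The present paper identifies it up to logarithmic factors for finite action sets. The main tool is an isoperimetric condition for bounded error (Theorem \ref{thm:main}). Its consequences are as follows.
\begin{itemize}
\item[1.] In any Banach space, the error is bounded for all time if a chaining sum of entropy numbers of $\conv K$ converges (Theorem \ref{thm:entropy}). The bound does not involve the dimension.
\item[2.] If $K$ has $N$ points, the optimal all-time error in any norm is within a factor $O(\log^3N)$ of $\diam(K)$ plus an {\em offline} error, in which Nature's action is constant and known, and the agent may choose all its points anew for each horizon. In Hilbert spaces this also holds horizon by horizon (Theorem \ref{thm:offline}).
\item[3.] For the Mat\'ern kernel of Sobolev order $s>d/2$, $s\neq d$, on $[0,1]^d$, a single deterministic strategy tracks every sequence of probability measures at the optimal rate $T^{-\min\{1,s/d\}}$ (Theorem \ref{thm:sobolev}). The points have equal weights and are never revised, and the measures need no regularity.
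\end{itemize}

As in \cite{Shimkin}, the ingredients are support functions, curvature, and Regularized Follow the Leader (RFTL). We use the support function of the {\em action set} to define a perimeter, and minimize this perimeter minus a multiple of the volume. The minimizer has bounded mean curvature, in an averaged sense, and we take its log-Laplace transform as a regularizer.

Several parts of this construction have precedents. Such minimizers are familiar from the theory of Cheeger and calibrable sets \cite{ACC}, and the conjugate of the log-Laplace transform is the entropic barrier of \cite{BE}. Convex bodies with long chords underlie Banaszczyk's offline balancing theorem \cite{Ban}. We also recall directional total variation being used in recent work on the Koml\'os problem, although we have not been able to check the reference. The chaining step is in the spirit of \cite{Tal}.

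Section \ref{sec:2} sets up the model and recalls the convex geometry that we need. Section \ref{sec:3} develops the algorithm and the entropy bound. Section \ref{sec:4} derives the optimal rates and ends with some open questions. Two auxiliary proofs are in the Appendix.

{\em Notation:} The norm of the reward space is $\|\cdot\|$, and $\dist$ and $\diam$ refer to it. In $\reals^n$ we also fix a Euclidean structure, with inner product $\inner{\cdot}{\cdot}$, norm $\|\cdot\|_2$ and volume $|\cdot|$. A {\em convex body} is a compact convex set with nonempty interior. On its boundary, $\nu$ is the outer unit normal and $d\sigma$ is surface measure. Sums of sets are Minkowski sums, and $h_A(w)=\sup_{a\in A}\inner{w}{a}$.

\section{Model and Background}\label{sec:2}

\subsection{Approachability in Pure Actions}

Let $K$ be a compact subset of a Banach space, with at least two points. Let $L$ be its closed convex hull, and $\Delta=\diam(K)$. In an {\em additive game} the agent chooses $z_t\in K$, Nature simultaneously chooses a vector $b_t$ from her own action set, and the reward is $r_t=b_t-z_t$. We write $\br_T=\frac1T\sum_{t\le T}r_t$. A {\em pure strategy} specifies $z_t$ as a function of Nature's past actions. Our guarantees hold for every sequence of these actions, so Nature may adapt to the agent's play, and may even see $z_t$ before she moves.

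\begin{definition}[Tracking game]
In the tracking game Nature chooses $y_t\in L$ and the target set is $\{0\}$. With $e_t=\sum_{i\le t}(y_i-z_i)$, the optimal error is
$$
V_T=\inf_{\text{pure strategies}}\ \sup_{(y_t)}\ \sup_{t\le T}\|e_t\|\,,\qquad 1\le T\le\infty\,.
$$
\end{definition}

This is the hardest additive game with action set $K$. Indeed, suppose that a closed convex set $S$ is approachable in some additive game. Since Nature may repeat one action $b$ forever, and $L$ is compact, there is $y(b)\in L$ with $b-y(b)\in S$. Run a tracking strategy on the sequence $y_t=y(b_t)$. Then $\br_T-e_T/T\in S$, and so
\begin{equation}\label{reduction}
\dist(\br_T,S)\le \frac{\|e_T\|}{T}\,.
\end{equation}
Thus every upper bound on $V_T$ below, divided by $T$, is a rate for the realized rewards and for every approachable convex set.

We record two elementary facts. If $K'\subset K$ is a finite $\eta$-net, then each point of $L$ is within $\eta$ of $\conv K'$. Hence
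\begin{equation}\label{net}
V_T(K)\le V_T(K')+\eta T\,.
\end{equation}
The second fact follows from compactness, and is proved in the Appendix.

\begin{lemma}\label{lem:compact}
For each $R>\sup_{T<\infty}V_T$ there is a closed subset $W\ni0$ of the ball of radius $R$ such that every $e\in W$ admits $z\in K$ with $e-z+L\subset W$. Consequently $V_\infty=\sup_{T<\infty}V_T$.
\end{lemma}

\subsection{Volumes and Laplace Transforms}

For nonempty compact convex sets $A,B\subset\reals^n$, the {\em $A$-perimeter} of $B$ is
$$
P_A(B)=\lim_{\epsilon\downarrow0}\frac{|B+\epsilon A|-|B|}{\epsilon}\,.
$$
It equals $n$ times the mixed volume $V(B,\dots,B,A)$. We use the following standard properties \cite{Schneider}. The perimeter is nonnegative, and is continuous in the Hausdorff metric. It is monotone and Minkowski-linear in $A$, and $P_B(B)=n|B|$. If $B$ is a convex body, then
\begin{equation}\label{boundary}
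P_A(B)=\int_{\partial B}h_A(\nu)\,d\sigma\,,
\end{equation}
and we put $p_A(B)=P_A(B)/|B|$. It follows from \eqref{boundary} that
\begin{equation}\label{product}
p_A(bB)=\frac{p_A(B)}{b}\quad(b>0)\,,\qquad p_A\Big(\prod_kB_k\Big)=\sum_kp_{A_k}(B_k)\,,
\end{equation}
where the $B_k$ are bodies in complementary orthogonal subspaces and the $A_k$ are the projections of $A$ onto these subspaces.

Suppose that $B=B'+\rho A$ is a convex body, and let $B_\tau=B'+\rho((1-\tau)A+\tau A')$, where all the sets are compact and convex. By the Brunn--Minkowski inequality, $\ln|B_\tau|$ is concave on $[0,1]$. By multilinearity of mixed volumes,
\begin{equation}\label{derivative}
\frac{d}{d\tau}\ln|B_\tau|\,\Big|_{\tau=0}=\rho\big(p_{A'}(B)-p_A(B)\big)\,.
\end{equation}
We also use Blaschke's selection theorem: the nonempty compact convex subsets of a compact set form a compact space in the Hausdorff metric.

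Finally, for a convex body $B$ define
$$
\Lambda_B(w)=\ln\Big(\frac1{|B|}\int_Be^{\inner wx}dx\Big)\,,\qquad
\Psi_B(q)=\sup_{w\in\reals^n}\{\inner wq-\Lambda_B(w)\}\,.
$$
The function $\Lambda_B$ is smooth and strictly convex. If $q\in\inte B$, the expression in braces tends to $-\infty$ as $w\to\infty$. If $q\notin\inte B$, it tends to $+\infty$ along a separating direction. So $\Psi_B$ is finite exactly on $\inte B$. It vanishes at the centroid of $B$.

\section{Perimeter-Based Approachability}\label{sec:3}

We first construct a convex body of small mean curvature, then use it to define the algorithm, and finally estimate its size. In the first two subsections $K\subset\reals^n$, and no norm is involved.

\subsection{The Support Function and Mean Curvature}

For a convex body $Q$ and $w\in\reals^n$, let
$$
f_w(x)=e^{\inner wx}\Big/\int_Qe^{\inner w{x'}}dx'\,,\qquad x\in Q\,.
$$
This is a probability density on $Q$ with mean $\nabla\Lambda_Q(w)$.

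\begin{lemma}\label{lem:cheeger}
Let $B$ be a convex body with $p_L(B)\le\frac18$. There is a convex body $Q\subset B$ with $|Q|\ge\frac12|B|$ such that
\begin{equation}\label{curvature}
\int_{\partial Q}f_w\,h_L(\nu)\,d\sigma\le h_L(w)+\frac14\qquad\text{for all }w\in\reals^n\,.
\end{equation}
\end{lemma}

\proof
Let $Q$ minimize $F(Q)=P_L(Q)-\frac14|Q|$ over the nonempty compact convex subsets of $B$. Then $F(Q)\le F(B)\le-\frac18|B|$. Since $P_L(Q)\ge0$, this gives $|Q|\ge\frac12|B|$. It also gives $P_L(Q)\le\frac14|Q|$, which is \eqref{curvature} for $w=0$.

Let $w\ne0$, and let $a(\tau)$ be the $(n-1)$-dimensional volume of $Q\cap\{\inner wx=\tau\}$. We claim that for almost every $\tau\in\reals$,
\begin{equation}\label{cut}
\int_{\partial Q\cap\{\inner wx>\tau\}}h_L(\nu)\,d\sigma-\frac{h_L(w)}{\|w\|_2}\,a(\tau)\le\frac14\,\big|Q\cap\{\inner wx>\tau\}\big|\,.
\end{equation}
If the hyperplane meets $\inte Q$, put $Q_\tau=Q\cap\{\inner wx\le\tau\}$. By \eqref{boundary}, the left side is $P_L(Q)-P_L(Q_\tau)$, so \eqref{cut} says that $F(Q)\le F(Q_\tau)$. If $\tau$ is below the range of $\inner w\cdot$ on $Q$, it says that $P_L(Q)\le\frac14|Q|$. If $\tau$ is above this range, both sides vanish.

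Multiply \eqref{cut} by $e^\tau$ and integrate over $\reals$. By Fubini's theorem,
$$
\int_{\partial Q}e^{\inner wx}h_L(\nu)\,d\sigma-h_L(w)\int_Qe^{\inner wx}dx\le\frac14\int_Qe^{\inner wx}dx\,,
$$
which is \eqref{curvature}.
\qed

By the divergence theorem, $\int_{\partial Q}f_w\,\nu\,d\sigma=w$. So \eqref{curvature} bounds the spread of the normals, as seen by $h_L$, on the part of the boundary that $f_w$ emphasizes. This is the sense in which it bounds the mean curvature. The next lemma shows that it allows a mixed best response to be replaced by any other best response, in particular by a pure one.

\begin{lemma}\label{lem:round}
Let $Q$ satisfy \eqref{curvature}, let $w\in\reals^n$ and $q=\nabla\Lambda_Q(w)$. If $y,z\in L$ and $\inner wy=\inner wz=h_L(w)$, then
$$
\Psi_Q(q+y-z)\le\Psi_Q(q)+\ln2\,.
$$
\end{lemma}

\proof
Put $v=y-z$ and assume $v\neq0$. Since $y,z\in L$, we have $\inner\nu v_+\le h_L(\nu)-\inner\nu z$. The divergence theorem and \eqref{curvature} give
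\begin{equation}\label{flux}
\int_{\partial Q}f_w\inner\nu v_+\,d\sigma\le h_L(w)+\frac14-\inner wz=\frac14\,.
\end{equation}

Let $X$ have density $f_w$, and let $\ell(x)$ be the length of the interval $\{\tau:x+\tau v\in Q\}$. As $\inner wv=0$, the density is constant on every chord of $Q$ parallel to $v$. Both $\E[1/\ell(X)]$ and the integral in \eqref{flux} are therefore equal to $\|v\|_2$ times the integral of this constant over the projection of $Q$ onto $v^\perp$. Hence $\E[1/\ell(X)]\le\frac14$.

Using $\Psi_Q(q)=\inner wq-\Lambda_Q(w)$ and $\inner wv=0$, and writing the dual variable as $w+\xi$, we obtain
\begin{equation}\label{increment}
\Psi_Q(q+v)-\Psi_Q(q)=\sup_\xi\big\{\inner\xi v-\ln\E e^{\inner\xi{X-q}}\big\}\,.
\end{equation}
Fix $\xi$. Put $a=\inner\xi v$ and $Y=\inner\xi{X-q}$, so that $\E Y=0$. If $a\le0$, the expression in braces is nonpositive by Jensen's inequality.

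Suppose $a>0$. Given the chord that contains $X$, the variable $Y$ is uniform on an interval of length $a\ell(X)$. So $Y$ has a density bounded by $1/(4a)$. If $m$ is a median of $Y$, then
$$
\E|Y-m|\ge\int_0^{2a}\Big(1-\frac{\tau}{2a}\Big)d\tau=a\,.
$$
The events $\{Y\ge m\}$ and $\{Y<m\}$ have probability $\frac12$ each, and the conditional means of $Y$ on them are opposite. Therefore $\E[Y\mid Y\ge m]=\E|Y-m|\ge a$, and Jensen's inequality gives $\E e^Y\ge\frac12e^a$. Thus \eqref{increment} is at most $\ln2$.
\qed

\subsection{The General Algorithm}

The algorithm has the form of the meta-algorithm in \cite{Shimkin}. A steering vector is computed by RFTL, and the agent plays a minimax action in the game projected on that vector. In the tracking game such an action can always be taken pure.

\begin{algorithm}[Pure-Action Approachability Based on RFTL]\label{alg}\ \\
Given: a convex body $B$ with $p_L(B)\le\frac18$. Let $Q$ be as in Lemma \ref{lem:cheeger}, let $q_0$ be its centroid, fix $y_0\in L$, and define the regularizer
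$$
R(w)=\Lambda_Q(w)+h_L(w)-\inner w{q_0+y_0}\,.
$$
Set $e_0=0$, and repeat for $t=1,2,\dots$:
\begin{itemize}
\item[1.] Compute $w_t=\argmin_{w\in\reals^n}\{-\inner w{e_{t-1}}+R(w)\}$.
\item[2.] Play any $z_t\in K$ with $\inner{w_t}{z_t}=h_L(w_t)$.
\item[3.] Observe $y_t\in L$, and set $e_t=e_{t-1}+y_t-z_t$.
\end{itemize}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $K\subset\reals^n$ be compact, $L=\conv K$, and let $B$ be a convex body with $P_L(B)\le\frac18|B|$. Then Algorithm \ref{alg} is well defined, and for every sequence $(y_t)$ in $L$,
$$
e_t=(q_t-q_0)+(y_t-y_0)\,,\qquad t\ge0\,,
$$
where $q_t\in B$ and $\Psi_B(q_t)\le(t+1)\ln2$. In particular, $V_\infty\le\diam(B)+\Delta$ in every norm.
\end{theorem}

\proof
Define $q_t$ by the displayed identity, so that $q_{t+1}=q_t+y_t-z_{t+1}$. We show by induction that $\Psi_Q(q_t)\le t\ln2$. This holds for $t=0$.

Assume it for $t$. Then $q_t\in\inte Q$. Step 1 at stage $t+1$ maximizes
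$$
g(w)=\inner w{q_t+y_t}-h_L(w)-\Lambda_Q(w)\ \le\ \inner w{q_t}-\Lambda_Q(w)\,.
$$
The function $g$ is strictly concave and tends to $-\infty$, so it has a unique maximizer $w=w_{t+1}$. Moreover, $g(w)\le\Psi_Q(q_t)$. The optimality condition reads
$$
q_t+y_t=q+y\,,\qquad q=\nabla\Lambda_Q(w)\,,\quad y\in\partial h_L(w)\,.
$$
Here $y\in L$ and $\inner wy=h_L(w)$, and hence $g(w)=\Psi_Q(q)$. Since $q_{t+1}=q+y-z_{t+1}$, Lemma \ref{lem:round} gives
$$
\Psi_Q(q_{t+1})\le\Psi_Q(q)+\ln2\le\Psi_Q(q_t)+\ln2\,.
$$
This completes the induction, and shows that $q_t\in Q\subset B$ for all $t$. Finally, $|Q|\ge\frac12|B|$ implies $\Lambda_Q\le\Lambda_B+\ln2$, so that $\Psi_B\le\Psi_Q+\ln2$.
\qed

\begin{remark}[Shapley--Folkman]
The induction step applies to any $q_t\in\inte Q$ and $y_t\in L$. Taking closures gives
$$
Q+\conv K=Q+K\,.
$$
The Shapley--Folkman lemma gives this identity for $Q=nL$. When $L$ has interior, the choice $B=8nL$ recovers a body of that order of size. The gain comes from the freedom to choose $B$ of a different shape.
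\end{remark}

\subsection{An Entropy Bound}

We now construct a small body $B$ for an arbitrary norm. Call a positive sequence $(\delta_k)$ {\em admissible} for $L$ if $\delta_0\ge\diam(L)$ and, for each $k\ge1$, the set $L$ is a union of at most $2^{2^k}$ sets of diameter at most $\delta_k$.

\begin{lemma}\label{lem:chain}
Let $L$ be a convex body in $(\reals^n,\|\cdot\|)$, let $m=\lfloor\log_2n\rfloor$, and let $\delta_0,\dots,\delta_m$ be admissible. Put $\Gamma=\sum_{k=0}^m(2^k\delta_k)^{1/2}$. There is a convex body $B$ with $p_L(B)\le\frac18$ and $\diam(B)\le16\Gamma^2$.
\end{lemma}

\proof
Let $\rho_k=16\Gamma(2^k/\delta_k)^{1/2}$. Let $\cA_k$ be the class of nonempty compact convex subsets of $L$ of diameter at most $\delta_k$. It is compact, and closed under Minkowski convex combinations. Put $A_0=L$, and choose $A_k\in\cA_k$, $1\le k\le m$, so as to maximize the volume of
$$
B=\sum_{k=0}^m\rho_kA_k\,.
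$$
Then $\diam(B)\le\sum_k\rho_k\delta_k=16\Gamma^2$. Write $p(A)=p_A(B)$. By maximality and \eqref{derivative},
\begin{equation}\label{first}
p(A)\le p(A_k)\qquad\text{for all }A\in\cA_k,\ 1\le k\le m\,.
\end{equation}

Fix $k<m$ and write $B=B'+\rho_kA_k$. Taking closed convex hulls preserves diameters, so $A_k\subset L$ is covered by at most $2^{2^{k+1}}$ members of $\cA_{k+1}$. For one of these, say $A$, we have $|B'+\rho_kA|\ge2^{-2^{k+1}}|B|$. The derivative at $0$ of a concave function is at least its increment over $[0,1]$. Hence \eqref{derivative} gives $\rho_k(p(A)-p(A_k))\ge-2^{k+1}$. Together with \eqref{first},
$$
p(A_k)\le p(A_{k+1})+2^{k+1}/\rho_k\,,\qquad 0\le k<m\,.
$$
For the last index, $\sum_k\rho_kp(A_k)=p(B)=n$, so that $p(A_m)\le n/\rho_m\le2^{m+1}/\rho_m$. Summing,
$$
p_L(B)=p(A_0)\le\sum_{k=0}^m\frac{2^{k+1}}{\rho_k}=\frac18\,.
$$
\qed

\begin{theorem}\label{thm:entropy}
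Let $K$ be a compact subset of a Banach space, and let $(\delta_k)_{k\ge0}$ be admissible for its closed convex hull $L$. Then
\begin{equation}\label{entropy}
V_\infty\le17\Big(\sum_{k\ge0}\sqrt{2^k\delta_k}\Big)^2\,.
\end{equation}
If $L$ has finite dimension $n$, the sum may be restricted to $2^k\le n$.
\end{theorem}

\proof
Translating $K$ does not change the game. In finite dimension we may therefore take $L$ to be a convex body in its span, and combine Lemma \ref{lem:chain} with Theorem \ref{thm:main}, using $\Delta\le\delta_0\le\Gamma^2$.

In general, let $K'\subset K$ be a finite $\eta$-net. The same sequence is admissible for $\conv K'$. By \eqref{net}, $V_T$ is at most the right side of \eqref{entropy} plus $\eta T$. Let $\eta\to0$ and apply Lemma \ref{lem:compact}.
\qed

For example, the rate $1/T$ holds in \eqref{reduction} whenever the logarithm of the $\epsilon$-covering number of $L$ is $O(\epsilon^{-1}\log^{-\beta}(1/\epsilon))$ for some $\beta>2$. No smoothness is required of the norm or of the target set.

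\section{Optimal Rates}\label{sec:4}

We first compare the online error with an offline lower bound, and then compute it for Sobolev norms.

\subsection{Online and Offline Approximation}

Define the offline error
$$
D_T=\max_{t\le T}\ \max_{y\in L}\ \min_{z_1,\dots,z_t\in K}\|ty-z_1-\dots-z_t\|\,.
$$
It measures how well points of $L$ can be approximated by equally weighted averages. Since Nature may play a constant action, $V_T\ge D_T$. Her first move alone gives $V_T\ge\Delta/2$. Thus
\begin{equation}\label{lower}
V_T\ge\tfrac13(D_T+\Delta)\,.
\end{equation}
Both arguments also bound the expected error of a randomized agent. The next theorem shows that \eqref{lower} is nearly tight.

\begin{theorem}\label{thm:offline}
Let $K$ consist of $N\ge2$ points.
\begin{itemize}
\item[(i)] In any normed space,
$$
\tfrac13(D_N+\Delta)\le V_\infty\le68\,(D_N+\Delta)\log_2^3(2N)\,.
$$
\item[(ii)] In a Hilbert space, for every finite $T$ and with an absolute constant $C$,
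$$
\tfrac13(D_T+\Delta)\le V_T\le C\,(D_T+\Delta)\log_2^3(2N)\,.
$$
\end{itemize}
\end{theorem}

\proof
Put $G_T=4(D_T+\Delta)\log_2N$. We claim that for each integer $1\le m\le T$,
\begin{equation}\label{count}
L\text{ is a union of at most $2^m$ sets of diameter at most }G_T/m\,.
\end{equation}
If $m<\log_2N$, one set suffices. Otherwise let $t=\lfloor m/\log_2N\rfloor\ge m/(2\log_2N)$. There are at most $N^t\le2^m$ averages of $t$ points of $K$, and the balls of radius $D_T/t$ around them cover $L$. This proves \eqref{count}.

(i) The dimension $n$ of $L$ is less than $N$. By \eqref{count}, the numbers $\delta_k=G_N2^{-k}$ are admissible for $2^k\le n$. Theorem \ref{thm:entropy} gives $V_\infty\le17G_N\log_2^2(2N)$.

(ii) By (i) we may assume that $T<N$. Translate $K$ so that $0\in K$, and work in its span. Choose $x_1,x_2,\ldots\in K$ successively, each as far as possible from the span of its predecessors, until they form a basis. Let $s_1\ge s_2\ge\cdots$ be the corresponding distances.

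We bound these distances by a volume comparison, as in \cite{LSV,LiSiegel}. The simplex with vertices $0,x_1,\dots,x_m$ lies in $L$, and its $m$-dimensional volume is $s_1\cdots s_m/m!\ge(s_m/m)^m$. The Euclidean unit ball in $\reals^m$ has volume at most $(2\pi e/m)^{m/2}$. So \eqref{count} yields
\begin{equation}\label{widths}
s_m\le2\sqrt{2\pi e}\;G_T/\sqrt m\le9G_T/\sqrt m\,,\qquad m\le T\,.
\end{equation}

Apply Gram--Schmidt orthogonalization to $(x_m)$, and let $J=\lfloor\log_2T\rfloor$. For $k<J$, let $H_k$ be spanned by the resulting vectors with indices in $[2^k,2^{k+1})$. Let $H_J$ be spanned by all those with indices at least $2^J$. We omit trivial subspaces, and write $n_k=\dim H_k$. By \eqref{widths}, the projection $K_k$ of $K$ onto $H_k$ lies in the ball of radius $9G_T2^{-k/2}$.

Let $B=\prod_kB_k$, where $B_k$ is the centered ball in $H_k$ of radius $b_k\sqrt{n_k}$, with
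$$
b_k=M2^{-k/2}\,,\qquad M=72(J+1)G_T\sqrt{2\ln N}\,.
$$
A uniform unit vector $\theta$ in $H_k$ satisfies $\E e^{\inner\xi\theta}\le e^{\|\xi\|_2^2/(2n_k)}$. The usual bound for a maximum of $N$ subgaussian variables then gives
$$
\E h_{K_k}(\theta)\le9G_T2^{-k/2}\sqrt{2\ln N/n_k}\,.
$$
The ratio of surface area to volume for $B_k$ is $\sqrt{n_k}/b_k$. Hence each factor contributes at most $1/(8(J+1))$ to the sum in \eqref{product}, and Theorem \ref{thm:main} applies.

It remains to bound $q_t$ for $0\le t\le T$. For $k<J$ we have $n_k\le2^k$, so the component of $q_t$ in $H_k$ has norm at most $M$. For $w\in H_J$, the subgaussian estimate gives $\Lambda_B(w)\le b_J^2\|w\|_2^2/2$. The squared norm of the last component is therefore at most
$$
2b_J^2\,\Psi_B(q_t)\le2M^22^{-J}(T+1)\ln2\le3M^2\,.
$$
Thus $V_T\le2M\sqrt{J+3}+\Delta$. As $J\le\log_2N$, this is the stated bound.
\qed

\begin{remark}[Set systems]
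Consider a family of subsets of an $N$-point set that includes the whole set and has hereditary discrepancy $H$. The rounding theorem of \cite{LSV} gives $D_N=O(H)$ for the norm $\max_A|\mu(A)|$, where $A$ ranges over the family: one rounds $ty$ to a nonnegative integer vector, and corrects its total by $O(H)$ points. So an agent who picks one point per stage can follow any adaptive sequence of distributions with error $O(H\log^3N)$, on every set and at all times.
\end{remark}

\begin{remark}[Kernels]
Let $K$ be the feature set of a H\"older continuous kernel on a compact subset of $\reals^d$. It has a $(\Delta/T)$-net of size polynomial in $T$, and passing to this net increases $D_T$ by at most $\Delta$. By \eqref{net} and part (ii), $V_T=O((D_T+\Delta)\log^3(2T))$, with a constant that depends on the kernel and the domain.
\end{remark}

The factor in part (i) cannot be reduced below order $\log N$, since in the chairman assignment problem $D_N+\Delta\le2$ while $V_\infty$ is of order $\log N$ \cite{chair}. Some dependence on $N$ is needed in Euclidean space as well. There $D_T\le\sqrt n$ for every compact subset of the unit ball \cite{Starr}, whereas the online error can be linear in $n$.

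\begin{proposition}\label{prop:linear}
Let $n\ge2$ and $\eta>0$. The unit ball of any $n$-dimensional normed space contains a finite set $K$ with $V_\infty\ge n/(1+\eta)$.
\end{proposition}

\proof See the Appendix.

\subsection{Sobolev Norms}

Let $\Omega\subset\reals^d$ be compact and $s>d/2$. Let $K$ be the set of unit point masses at points of $\Omega$, viewed in $H^{-s}(\reals^d)$. Then $L$ is the set of probability measures on $\Omega$. The quantity $\|e_T\|/T$ is the worst-case difference, over the unit ball of $H^s$, between the average over the agent's points and the integral with respect to Nature's average measure. Up to normalization, it is the maximum mean discrepancy for the Mat\'ern kernel of smoothness $s-d/2$. Here the logarithmic factors can be removed, except at one value of $s$.

\begin{theorem}\label{thm:sobolev}
With a constant $C$ that depends only on $s$, $d$ and $\Omega$,
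$$
V_T\le C\cdot\begin{cases}
T^{1-s/d}, & d/2<s<d,\\
\log^{3/2}(2T), & s=d,\\
1, & s>d.
\end{cases}
$$
For $s\ne d$, one pure strategy attains $\|e_T\|/T=O(T^{-\min\{1,s/d\}})$ for all $T$. This order is optimal when $\Omega$ has nonempty interior.
\end{theorem}

\proof
Take an orthonormal basis of compactly supported wavelets of smoothness greater than $s$, with the scaling functions included in level $0$. Let $a_j(x)\in\reals^{m_j}$ list the values $2^{-jd/2}\psi(x)$ of the level-$j$ functions $\psi$ whose supports meet $\Omega$. Then $m_j\le C2^{jd}$ and $\|a_j(x)\|_1\le C_0$, where $C_0\ge1$. For a signed measure $\mu$ on $\Omega$, put $a_j(\mu)=\int a_j\,d\mu$. The wavelet characterization of Sobolev spaces \cite{Meyer} states that
\begin{equation}\label{wavelet}
\|\mu\|^2\asymp\sum_{j\ge0}2^{-j(2s-d)}\|a_j(\mu)\|_2^2\,.
\end{equation}
Under any strategy, $\|a_j(e_t)\|_1\le2C_0T$ for $t\le T$. So for a suitable $J=O(\log(2T))$, the levels above $J$ contribute at most $1$ to the sum in \eqref{wavelet}.

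Fix $2\le p<\infty$. By Sch\"utt's theorem \cite{Schutt}, for $1\le i\le m$ the unit ball $U_m$ of $\ell_1^m$ is covered by $2^i$ sets of $\ell_p$-diameter at most $C(\log_2(2m/i)/i)^{1-1/p}$. Apply Lemma \ref{lem:chain} to $U_m$ in the $\ell_p$ norm. Here
$$
\Gamma\le C\sum_{2^k\le m}\big(2^{k/p}\log_2(2m/2^k)\big)^{1/2}\le C_p\,m^{1/(2p)}\,.
$$
We obtain a body $B^{(m)}\subset\reals^m$ with $p_{U_m}(B^{(m)})\le\frac18$ and with $\ell_p$-diameter $O(m^{1/p})$.

Choose weights $b_j>0$ with $\sum_{j\le J}1/b_j\le1/C_0$. By \eqref{product}, Theorem \ref{thm:main} applies to the action set $\{(a_j(x))_{j\le J}:x\in\Omega\}$ and the body $\prod_{j\le J}b_jB^{(m_j)}$. It guarantees that
\begin{equation}\label{levels}
\|a_j(e_t)\|_p\le Cb_j2^{jd/p}\,,\qquad\text{and hence}\qquad\|a_j(e_t)\|_2^2\le Cb_j^22^{jd}\,,
\end{equation}
for all $j\le J$. Level $j$ thus contributes at most $Cb_j^22^{2j(d-s)}$ to \eqref{wavelet}.

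If $s>d$, take $p=2$ and $b_j=2C_0(j+1)^2$. The sum is bounded independently of $T$, and Lemma \ref{lem:compact} provides one strategy for all horizons. If $s=d$, take $p=2$ and $b_j=C_0(J+1)$. The sum is then $O((J+1)^3)$.

If $s<d$, choose $j_0$ with $2^{j_0d}\le T<2^{(j_0+1)d}$, and let $b_j=4C_0(1+|j-j_0|)^2$. Choose $p>2$ with $d/(p-1)<2s-d$. The levels $j\le j_0$ contribute $O(2^{2j_0(d-s)})=O(T^{2-2s/d})$. For $j_0<j\le J$, H\"older's inequality and \eqref{levels} give
$$
\|a_j(e_t)\|_2^2\le\|a_j(e_t)\|_1^{\frac{p-2}{p-1}}\|a_j(e_t)\|_p^{\frac p{p-1}}\le CT\,b_j^2\,2^{(j-j_0)d/(p-1)}\,.
$$
By the choice of $p$, these levels contribute $O(T2^{-j_0(2s-d)})=O(T^{2-2s/d})$ as well. To obtain one strategy for all horizons, restart at the times $2^k$. The errors of the successive periods are bounded by a geometric series.

Finally, Nature's last move can always force $\|e_T\|\ge\Delta/2$, which gives optimality for $s>d$. For $s<d$ we use the classical quadrature bound. Let Nature always play the uniform measure on a cube in $\Omega$. Divide the cube into at least $2T$ equal subcubes of side $h\asymp T^{-1/d}$. On each subcube whose interior contains none of the agent's points, place a rescaled copy of a fixed smooth nonnegative bump, with height $h^s$. The sum $\phi$ has $H^k$ norm $O(h^{s-k})$ for each integer $k\ge0$, so $\|\phi\|_{H^s}=O(1)$ by interpolation. As $\int\phi\,de_T\ge cTh^s$, we get $\|e_T\|\ge c'T^{1-s/d}$.
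\qed

We close with the limitations of these results. The algorithm selects its action by one linear optimization over $K$, but its regularizer comes from a minimization over convex bodies, and we have no efficient way to compute it. In particular, the theorems do not describe the behavior of Blackwell's original strategy or of ordinary herding. The correct power of $\log N$ in Theorem \ref{thm:offline}(i) lies between one and three. We also do not know whether part (ii) of that theorem extends to every norm.

\appendix
\section*{Appendix}

{\bf Proof of Lemma \ref{lem:compact}:\ \ }
Let $W_0$ be the closed ball of radius $R$, and let $W_{T+1}$ be the set of $e\in W_0$ for which some $z\in K$ satisfies $e-z+L\subset W_T$. Thus $W_T$ consists of the initial errors from which the agent can remain in $W_0$ for $T$ stages. These sets decrease and contain $0$. They are closed, by induction and compactness of $K$.

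Let $W=\bigcap_TW_T$. For $e\in W$, the sets $\{z\in K:e-z+L\subset W_T\}$ are nonempty, compact and decreasing. Any point $z$ of their intersection satisfies $e-z+L\subset W$. Playing such a point at every stage keeps the error in $W$, so $V_\infty\le R$. The inequality $V_\infty\ge\sup_TV_T$ is immediate.
\qed

\noindent{\bf Proof of Proposition \ref{prop:linear}:\ \ }
Let $U$ be the unit ball. Choose a simplicial polytope $L$ with $(1+\eta)^{-1}U\subset L\subset U$, and let $K$ be its set of vertices. Take $R>V_\infty$ and the set $W$ of Lemma \ref{lem:compact}, which is now compact. Let $\rho$ be the least number with $W\subset\rho L$. It is positive because $W$ contains a translate of $L$, and $\rho\le(1+\eta)R$. It suffices to show that $\rho\ge n$.

There is a facet $F$ of $L$ such that $W\cap\rho F$ is nonempty. Its vertices $z_1,\dots,z_n$ form a basis. Let $w$ be its normal, scaled so that $\inner w{z_j}=h_L(w)=1$. The points of $\rho F$ have the form $\sum_j\alpha_jz_j$, with $\alpha_j\ge0$ and $\sum_j\alpha_j=\rho$. Choose $e\in W\cap\rho F$ that minimizes $\sum_j\alpha_j^2$, and then $z\in K$ with $e-z+L\subset W$.

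Since $W\subset\rho L$, applying $w$ gives $\rho-\inner wz+1\le\rho$. So $z=z_i$ for some $i$, and
$$
e-z_i+F\subset W\cap\rho F\,.
$$
For $j\ne i$, the point $e-z_i+z_j$ belongs to $\rho F$, which shows that $\alpha_i\ge1$. If $\alpha_j<\alpha_i$ for some $j$, then for small $\epsilon>0$ the point $e+\epsilon(z_j-z_i)$ lies in $W\cap\rho F$ and has a smaller sum of squared coordinates. This contradicts the choice of $e$. Hence every $\alpha_j$ is at least $1$, and $\rho\ge n$.
\qed

\end{document}
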